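\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\ran}{ran}
\def\R{\mathbb{R}}
\def\dd{\mathrm{d}}
\def\s{\sigma}
\def\eps{\varepsilon}

\title{\bf Hadamard--L\'evy Theorems for Maps with Singularities of Arbitrary Finite Corank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a second-order path-lifting theorem for $C^2$ maps between Hilbert spaces whose singularities may have any finite corank. The second differential is assumed to be bounded, to be uniformly continuous, and to satisfy a lower bound on the low spectral subspaces of the Gramian. The number of small singular values is assumed bounded, which is automatic for a finite-dimensional target. The continuation method then lifts every $W^{2,1}$ path that starts in the image and meets the critical values only at its end, and the lift is rectifiable and $1/2$-H\"older. When only one singular value can be small, our lower bound is also necessary for the length estimate we obtain. We further remove the upper bound on the second differential from two theorems of Chitour, Ji and Tr\'elat, taken in a corrected form, and find the optimal decay at infinity of their lower bounds.
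\end{abstract}

\section{Introduction}

A map whose differential is invertible, and does not degenerate too fast at infinity, is globally invertible. The classical form of this principle is the following \cite{ha,le,pl}.

\begin{theorem}[Hadamard--L\'evy]
A $C^1$ map $F$ between Banach spaces is a diffeomorphism if $\dd F$ is everywhere invertible and $\|(\dd F|_u)^{-1}\|\le\beta(\|u\|)$, where $\beta$ is positive, continuous and non-decreasing, and $\int^\infty\dd t/\beta(t)=\infty$.
\end{theorem}

Surjectivity is proved by lifting paths, and this method does not need an injective differential. Let $F:X\to Y$ be a $C^2$ map between real Hilbert spaces. Its \emph{Gramian} and its \emph{switching functions} are
\[
G(u)=\dd F|_u\,\dd F|_u^*,\qquad \phi_z(u)=\dd F|_u^*z\quad(z\in Y).
\]
Let $\tilde S$ be the set of singular points, where $G(u)$ is not invertible, and let $S=F(\tilde S)$ be the set of critical values. The continuation method \cite{su,ch} lifts a curve $\gamma$ by solving the \emph{path-lifting equation} (PLE)
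\begin{equation}\label{ple}
\dot u(s)=\dd F|_{u(s)}^*\,G(u(s))^{-1}\dot\gamma(s),\qquad F(u(s))=\gamma(s).
\end{equation}
Its solution may escape to infinity. If $\gamma$ ends in $S$, the solution may also stay bounded and fail to converge.

Chitour, Ji and Tr\'elat \cite{cjt} proposed to exclude both failures by second-order conditions. They take $Y=\R^n$ and bound $\dd^2F$ from above. They also assume that all eigenvalues of $G$ but the least stay away from zero, so that singularities have corank one. Write $z^*\dd^2F=\langle z,\dd^2F\rangle$. Their Theorem 2.3 asserts that $C^2$ curves meeting $S$ only at their end can be lifted if
\begin{equation}\label{old1}
|z^*\dd^2F|_u(\phi_z,\phi_z)|\ge K\|\phi_z\|^2 .
\end{equation}
Their Theorem 2.1 asserts that $F$ is onto if $\tilde S=\emptyset$ and, for a continuous non-decreasing $\xi>0$,
\begin{equation}\label{old2}
|z^*\dd^2F|_u(\phi_z,\phi_z)|\ge\frac{\|\phi_z\|}{\xi(\|u\|)^2},\qquad\int^\infty\frac{\dd t}{\xi(t)}=\infty .
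\end{equation}

These inequalities are imposed there for all unit $z$ and all regular $u$ outside a ball, and both quantifiers need a correction. First, $z^*\dd^2F|_u(\phi_z,\phi_z)$ is odd in $z$. For $n\ge2$ it therefore vanishes somewhere on the unit sphere, and neither inequality can hold for all $z$ at a regular point. The proofs in \cite{cjt} only use a least eigenvector $z_1(u)$ of $G(u)$. Second, some assumption is needed inside the ball. If $\dim X=\infty$, there is a smooth diffeomorphism $h:X\to X\setminus\{0\}$ equal to the identity outside the unit ball \cite{be}. The positive function $\|h\|^2$ has no critical point and satisfies both sets of hypotheses, but it is not onto.

We therefore read both theorems in the following \emph{corrected form}. The lower bound is imposed for $z=z_1(u)$ only. The lower and upper bounds hold at all regular points where the least eigenvalue is below a fixed threshold. Lifts are only required to be continuous at their end.

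The removal of the corank-one assumption and the extension to infinite-dimensional targets are posed as problems in \cite[Section 5]{cjt}. Our main result, Theorem \ref{main}, treats every finite corank and allows Hilbert targets, when $\dd^2F$ is bounded and uniformly continuous. By oddness, \eqref{old1} cannot hold on a plane of vectors $z$. We avoid this obstruction by letting the second argument of $\dd^2F$ be any vector of an approximate kernel of $\dd F$. In corank one the resulting condition is necessary and sufficient for our length estimate. Theorems \ref{diag} and \ref{surj} need neither an upper bound on $\dd^2F$ nor its uniform continuity. They contain the two corrected theorems of \cite{cjt}, with optimal conditions at infinity.

Lifts of finite length through singular values are known for special polynomial maps. Examples are roots of functions \cite{gl,gg}, and roots of polynomials and invariants of group representations \cite{pr1,pr2}. The idea of rescaling and inducting on the depth of the singularity comes from Parusi\'nski and Rainer \cite{pr1,pr2}. Their reduction uses algebraic structure, which we replace by spectral estimates. In another direction, Borisevich \cite{bo} modifies the continuation flow in order to cross transversal singularities.

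Section \ref{S2} states the results and outlines the proofs. Section \ref{S3} contains the estimates near a gap in the spectrum of the Gramian, and Section \ref{S4} the proofs of the theorems. Section \ref{S5} gives examples and an application to motion planning.

\section{Main Results}\label{S2}

\subsection{Notations and main theorems}

Throughout, $F:X\to Y$ is $C^2$. The norms of $X$ and $Y$ are $\|\cdot\|$ and $|\cdot|$. The singular values of $\dd F|_u$, in increasing order, are
\[
\s_j(u)=\inf_{\dim E=j}\ \max_{z\in E,\,|z|=1}\|\phi_z(u)\|,
\]
where $E$ ranges over subspaces of $Y$, and $\s_j=+\infty$ if $j>\dim Y$. Thus $\tilde S=\{\s_1=0\}$. Let $Y_\rho(u)$ be the spectral subspace of $G(u)$ for $[0,\rho^2]$.

Solutions of the PLE always take values in $X\setminus\tilde S$. For a solution on a compact interval $I$, with $\gamma\in W^{2,1}(I,Y)$, set
\[
\ell(I)=\int_I\|\dot u\|,\qquad D(I)=|I|\Big(\max_I|\dot\gamma|+\int_I|\ddot\gamma|\Big).
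\]

\begin{definition}
A curve $\gamma:[0,1]\to Y$ is \emph{admissible} if $\gamma(0)=F(u^0)$ for some $u^0\notin\tilde S$, and $\gamma(s)\notin S$ for $0<s<1$. We say that \emph{the PLE lifts} $\gamma$ if, for every such $u^0$, the solution starting at $u^0$ exists on $[0,1)$, has finite length and is $1/2$-H\"older. It then extends continuously to $s=1$, with $F(u(1))=\gamma(1)$.
\end{definition}

We use three assumptions.
\begin{itemize}
\item[\bf(A$_n$)] $\inf_X\s_{n+1}>0$.
\item[\bf(B)] $\dd^2F$ is bounded and uniformly continuous on $X$.
\item[\bf(H)] There are $K,\eps>0$ such that, for all $u\in X$, all $0<\rho\le\eps$ and all unit $z\in Y_\rho(u)$, some $w\in X$ satisfies
\begin{equation}\label{H}
\|w\|\le\rho,\qquad|\dd F|_uw|\le\rho^2,\qquad|z^*\dd^2F|_u(\phi_z(u),w)|\ge K\|\phi_z(u)\|^2 .
\end{equation}
\end{itemize}
Assumption (A$_n$) is void if $Y=\R^n$, and (A$_1$) is the corank-one assumption of \cite{cjt}. The vector $w=\phi_z(u)$ always satisfies the first two conditions of \eqref{H}, and for this choice the third one is \eqref{old1}.

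\begin{theorem}\label{main}
Assume {\rm(B)}, and {\rm(A$_n$)} for some $n\ge1$.
\begin{enumerate}
\item[(i)] If {\rm(H)} holds, there is $C$, depending only on $F$, such that every solution of the PLE on a compact interval $I$, with $\gamma\in W^{2,1}(I,Y)$, satisfies
\begin{equation}\label{est}
\ell(I)\le C\big(\sqrt{D(I)}+D(I)\big).
\end{equation}
In particular, the PLE lifts every admissible $W^{2,1}$ curve.
\item[(ii)] If $n=1$, then conversely \eqref{est} implies {\rm(H)}.
\end{enumerate}
\end{theorem}

This gives surjectivity in the presence of singularities.

\begin{corollary}\label{cor}
Let $F:X\to\R^n$ satisfy {\rm(B)} and {\rm(H)}. Suppose that $F$ has a regular point $u^0$, and that $S$ has zero $(n-1)$-dimensional Hausdorff measure. Then $F$ is onto. If also $\dim X<\infty$, every $W^{2,1}$ curve starting at $F(u^0)$, however it meets $S$, has a rectifiable $1/2$-H\"older lift starting at $u^0$.
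\end{corollary}

In the next two theorems neither (A$_n$) nor (B) is assumed. We fix $\eps>0$ and a continuous non-increasing function $k:[0,\infty)\to(0,\infty)$.

\begin{theorem}\label{diag}
Suppose that, for all $u\notin\tilde S$ and all unit $z$ with $|G(u)z|<\eps\|\phi_z(u)\|$,
\begin{equation}\label{Hd}
|z^*\dd^2F|_u(\phi_z(u),\phi_z(u))|\ge k(\|u\|)\|\phi_z(u)\|^2 .
\end{equation}
If $\int_0^\infty t\,k(t)\,\dd t=\infty$, the PLE lifts every admissible $C^2$ curve. For every $k$ for which this integral is finite, the conclusion fails for some $F:\R\to\R$ and some $\eps$.
\end{theorem}

\begin{theorem}\label{surj}
Suppose that $\tilde S=\emptyset$, and that at each $u$ with $\s_1(u)<\eps$ there are unit vectors $z_j$ such that
\begin{equation}\label{Hs}
\|\phi_{z_j}(u)\|\to\s_1(u),\qquad\|z_j^*\dd^2F|_u(\phi_{z_j}(u),\cdot)\|\ge k(\|u\|).
\end{equation}
(One least eigenvector is enough.) If $\int_0^\infty\big(\int_t^\infty k\big)^{1/2}\dd t=\infty$, then $F$ is onto. For every $k$ for which this integral is finite, the conclusion fails for some $F:\R\to\R$ and some $\eps$.
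\end{theorem}

\begin{remark}
Theorem \ref{diag} contains the corrected \cite[Theorem 2.3]{cjt}. Indeed, let $|Gz|<\eps\|\phi_z\|$ and $v=\phi_z/\|\phi_z\|$. Then $\|\phi_z\|<\eps$ and $|\dd F\,v|<\eps$. Under (A$_1$), the vectors $z$ and $v$ are thus within $O(\eps)$ of $\pm z_1$ and $\pm\phi_{z_1}/\s_1$. With the upper bound on $\dd^2F$, \eqref{old1} for $z_1$ gives \eqref{Hd} with $k=K/2$ once $\eps$ is small. By oddness, \eqref{Hd} itself forces $\s_2\ge\eps$ at regular points, so higher corank requires Theorem \ref{main}.

Theorem \ref{surj} contains the corrected \cite[Theorem 2.1]{cjt}. Take $k=\xi^{-2}$ and note that $(\int_t^\infty k)^{1/2}\ge1/\xi(t+1)$. It allows $\xi(t)=(1+t)^a$ for $0\le a\le3/2$, whereas \eqref{old2} needs $a\le1$. Its proof shows that these hypotheses in fact imply a first-order bound of Hadamard--L\'evy type.
\end{remark}

\subsection{Outline of the proofs}

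The right-hand side of the PLE is continuous in $s$ and $C^1$ in $u\notin\tilde S$, so local solutions exist and are unique. Global existence reduces to a length bound.

\begin{lemma}\label{cont}
Let $\gamma$ be admissible and $C^1$, and let $u$ be a maximal solution in $[0,1)$, defined on $[0,b)$. If $u$ has finite length, then $b=1$.
\end{lemma}
\begin{proof}
The limit $u(b)$ exists and $F(u(b))=\gamma(b)$. If $b<1$, then $u(b)$ is regular and the solution extends.
\end{proof}

We prove \eqref{est} by induction on the number $m$ of small singular values. Suppose that $\s_m$ is much smaller than $\s_{m+1}$. The step has three parts.
\begin{enumerate}
\item By (H), the values of $F$ at two points where $\s_m$ is small are much closer than the mean value inequality predicts (Proposition \ref{drift}).
\item Hence $\s_m$ must double along the lift of an almost affine curve, within a distance comparable to $\s_m$ (Proposition \ref{double}).
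\item A maximal inequality gives a time from which this doubling can be iterated. A long lift thus reaches a point where $\s_m$ is large, and the induction hypothesis applies there.
\end{enumerate}
Theorem \ref{diag} follows from an exact formula for the derivative of $\|\dot u\|^2$, and Theorem \ref{surj} from Ekeland's principle.

\section{Estimates Near a Gap in the Spectrum}\label{S3}

In this section and in Section \ref{S41} we assume (B). Multiplying $F$ by a small constant changes only the constants in (H) and \eqref{est}, so we take $\|\dd^2F\|\le1$. Then $\dd F$ and each finite $\s_j$ are $1$-Lipschitz. If $\s_m(x)\le\rho<\s_{m+1}(x)$, the min-max principle shows that $\dim Y_\rho(x)=m$, and that $G(x)\ge\s_{m+1}(x)^2$ on $Y_\rho(x)^\perp$.

For $x\in X$ and $\rho>0$, define a norm on $Y$ by
\[
|y|_{x,\rho}=|(G(x)+\rho^2)^{-1/2}y| .
\]
For $\rho\le\rho'$ we have
\begin{equation}\label{norms}
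|y|_{x,\rho}\le\frac{|y|}{\rho},\qquad|y|_{x,\rho}\le\frac{\rho'}{\rho}|y|_{x,\rho'},\qquad|y|_{x',\rho}\le\Big(1+\frac{\|x-x'\|}{\rho}\Big)|y|_{x,\rho}.
\end{equation}
The last inequality follows by comparing the dual norms $(\|\phi_z(x)\|^2+\rho^2|z|^2)^{1/2}$.

Fix an integer $1\le m\le\dim Y$. Consider a point $x_1$ and numbers $r,R,\theta$ with
\begin{equation}\label{gap}
0<\theta<1,\qquad 0<r\le\theta R,\qquad R\le1,\qquad\s_m(x_1)\le r,\qquad\s_{m+1}(x_1)\ge R .
\end{equation}
Let $A=\dd F|_{x_1}$. Let $P$ and $\Pi$ be the spectral projectors of $AA^*$ and $A^*A$ for $[0,r^2]$. Then $P$ has rank $m$, $PA=A\Pi$, $\|A\Pi\|\le r$, and
\begin{equation}\label{off}
R|z-Pz|\le\|A^*z\|,\qquad R\|w-\Pi w\|\le|Aw|\qquad(z\in Y,\ w\in X).
\end{equation}
For a unit vector $\zeta\in\ran P$, put
\[
b=\phi_\zeta(x_1)/r\in\ran\Pi,\qquad Q=\Pi\,\dd\phi_\zeta|_{x_1}.
\]
Then $\|Q\|\le1$, and the restriction of $Q$ to $\ran\Pi$ is self-adjoint.

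\begin{lemma}\label{model}
Fix $T\ge1$. Assume \eqref{gap}, let $x=x_1+rh$ with $\|h\|\le T$, and let $\s_m(x)\le\rho\le(T+1)r$. The following hold as $\theta\to0$, uniformly in all data other than $F$ and $T$.
\begin{enumerate}
\item[(a)] If $|F(x)-F(x_1)|_{x_1,R}\le\theta r$, then $h-\Pi h=o(1)$.
\item[(b)] If $\|w\|\le\rho$ and $|\dd F|_xw|\le\rho^2$, then $w-\Pi w=o(r)$.
\item[(c)] Some unit $z\in Y_\rho(x)$ satisfies $z=\zeta+o(1)$ and $\phi_z(x)/r=b+Qh+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Taylor's formula gives $|F(x)-F(x_1)-rAh|\le T^2r^2$. Hence $|Ah|_{x_1,R}\le\theta+T^2\theta$. On the other hand,
\[
|Ah|_{x_1,R}^2=\langle A^*A(A^*A+R^2)^{-1}h,h\rangle\ge\tfrac12\|h-\Pi h\|^2 .
\]

(b) Since $\|\dd F|_x-A\|\le Tr$, we have $|Aw|=O(r^2)$. Apply \eqref{off}.

(c) For small $\theta$ we have $\rho<\s_{m+1}(x)$, so $\dim Y_\rho(x)=m$. Every $z\in Y_\rho(x)$ has $\|A^*z\|=O(r)|z|$, hence $|z-Pz|=o(1)|z|$ by \eqref{off}. So $P:Y_\rho(x)\to\ran P$ is bijective, and normalizing the preimage of $\zeta$ gives a unit $z=\zeta+o(1)$. Apply (b) to $w=\phi_z(x)$ and use $\|\Pi\,\dd F|_x^*\|\le(T+1)r$. This gives
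\[
\phi_z(x)=\Pi\phi_z(x)+o(r)=\Pi\phi_\zeta(x)+o(r)=r(b+Qh)+o(r).
\]
The last equality uses the uniform continuity of $\dd^2F$ and $r\le\theta$.
\end{proof}

For the rest of this section we assume (H). It enters only through the next proposition. The point is that $C_\eta$ does not depend on $T$.

\begin{proposition}\label{drift}
For every $\eta>0$ there is $C_\eta$ such that, for every $T\ge1$ and all sufficiently small $\theta$, the following holds. Assume \eqref{gap}, and let $x_2$ and $\Delta=F(x_2)-F(x_1)$ satisfy
\[
\s_m(x_2)\le r,\qquad\|x_2-x_1\|\le Tr,\qquad|\Delta|_{x_1,R}\le\theta r .
\]
Then $|\Delta|_{x,r}\le\eta\|x_2-x_1\|+C_\eta r$ whenever $\|x-x_1\|\le Tr$.
\end{proposition}
\begin{proof}
We let $\theta\to0$ with $\eta$ and $T$ fixed. Since $G(x_1)\ge R^2$ on $\ker P$, \eqref{norms} gives
\begin{equation}\label{split}
|\Delta|_{x,r}\le|P\Delta|/r+\sqrt2(1+T)|\Delta|_{x_1,R}=|P\Delta|/r+o(r).
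\end{equation}
Choose $\zeta$ with $\langle\zeta,\Delta\rangle=|P\Delta|$. Put $h=(x_2-x_1)/r$, $b_1=b$ and $b_2=b+Qh$. By Taylor's formula and Lemma \ref{model}(a),
\begin{equation}\label{trap}
|P\Delta|/r^2=\tfrac12\langle b_1+b_2,\Pi h\rangle+o(1).
\end{equation}
Lemma \ref{model}(c) at $x_i$, with $\rho=r$, gives $\|b_i\|\le2$ for small $\theta$. Hence $\|Qh\|\le4$, and $\|Q\Pi h\|\le5$ for small $\theta$.

Let $\tau=\min\{1/2,K\eta^2/9\}$ and $j_0=\lceil4\tau^{-2}\rceil$. Let $E_j$ be the spectral projector of $Q|_{\ran\Pi}$ for $[-\tau^j,\tau^j]$. Fix $i\in\{1,2\}$. The vectors $(E_{j-1}-E_j)b_i$ are orthogonal, so one of them, with $1\le j\le j_0$, has norm at most $\tau$. For this $j$ put $c=E_jb_i$. Inverting $Q$ on the kernel of $E_j$, we find $v\in\ran\Pi$ with
\[
b_i+Qv=c,\qquad\|v\|\le\tau\cdot\tau^{-j}+2\tau^{1-j}=3\tau^{1-j},\qquad\|Qc\|\le2\tau^j .
\]

Consider the point $x'=x_i+rv$ and the scale $\rho=(1+\|v\|)r$. Then $\s_m(x')\le\rho$, and $\rho\le\eps$ for small $\theta$. Use Lemma \ref{model} with $T+3\tau^{-j_0}$ in place of $T$. Part (c) gives a unit $z\in Y_\rho(x')$ with $z=\zeta+o(1)$ and $\phi_z(x')/r=c+o(1)$. Let $w$ be given by (H). By part (b), $w-\Pi w=o(r)$. Since $\dd^2F|_{x'}=\dd^2F|_{x_1}+o(1)$, dividing the last inequality of \eqref{H} by $r^2$ yields
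\[
K\|c\|^2\le|\langle Qc,w/r\rangle|+o(1)\le(1+\|v\|)\|Qc\|+o(1)\le8\tau+o(1).
\]
Thus $\|c\|\le\eta$ for small $\theta$, and
\[
\langle b_i,\Pi h\rangle=\langle c,\Pi h\rangle-\langle v,Q\Pi h\rangle\le\eta\|h\|+15\tau^{-j_0}.
\]
By \eqref{split} and \eqref{trap}, the claim holds with $C_\eta=15\tau^{-j_0}+1$.
\end{proof}

We now turn to solutions of the PLE. Put
\[
N(I;x,\rho)=\frac{|I|}{\rho}\Big(\max_I|\dot\gamma|_{x,\rho}+\int_I|\ddot\gamma|_{x,\rho}\Big).
\]
For $I'\subset I$ and $0<\alpha\le1$, \eqref{norms} gives
\begin{equation}\label{Nscale}
N(I';x,\alpha\rho)\le\alpha^{-2}\frac{|I'|}{|I|}N(I;x,\rho).
\end{equation}
The statement to be proved by induction is the following.
\begin{itemize}
\item[\bf(P$_m$)] There is $\delta_m\in(0,1]$ such that, for every solution on a compact interval $J$, every $x\in u(J)$ and every $0<R\le\min\{1,\s_{m+1}(x)\}$, the inequality $N(J;x,R)\le\delta_m$ implies $\ell(J)\le R$.
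\end{itemize}

Let $I$ be a compact interval and $r>0$. Call $(I,r)$ \emph{$\theta$-quiet} if there is $R\in[r/\theta,1]$ such that, for all $x\in u(I)$,
\[
\s_{m+1}(x)\ge R,\qquad|I|\max_I|\dot\gamma|_{x,R}\le\theta r,\qquad|I|\int_I|\ddot\gamma|_{x,r}\le\theta r .
\]
In that case $(I',\alpha r)$ is $(\theta/\alpha^2)$-quiet for all $I'\subset I$ and $0<\alpha\le1$.

\begin{lemma}\label{plateau}
Assume {\rm(P$_{m-1}$)}. For each $\alpha\in(0,1]$ there is $\Lambda_\alpha\ge1$ such that, for every $T\ge1$ and all sufficiently small $\theta$, the following holds. Let $(I,r)$ be $\theta$-quiet, with $\ell(I)\le Tr$. If $\s_m(u)\ge\alpha r$ on $I$ and $\s_m(u)\le r$ at both ends of $I$, then $\ell(I)\le\Lambda_\alpha r$.
\end{lemma}
\begin{proof}
Put $\delta=\delta_{m-1}$ and $\eta=\alpha\delta/2$. Proposition \ref{drift} applies to the values of $u$ at the ends of $I$, with $\Delta=\int_I\dot\gamma$. For $x\in u(I)$ we have $|I|\max_I|\dot\gamma|_{x,r}\le|\Delta|_{x,r}+|I|\int_I|\ddot\gamma|_{x,r}$. Therefore
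\[
N(I;x,r)\le N_0:=\eta\,\ell(I)/r+C_\eta+2 .
\]
Cut $I$ into $q=\lceil N_0/(\alpha^2\delta)\rceil$ intervals of equal duration. By \eqref{Nscale}, (P$_{m-1}$) applies to each of them at scale $\alpha r$. Hence
\[
\ell(I)\le q\alpha r\le r+\tfrac12\ell(I)+\frac{C_\eta+2}{\alpha\delta}\,r .\qedhere
\]
\end{proof}

\begin{proposition}\label{double}
Assume {\rm(P$_{m-1}$)}. There are $\Lambda\ge1$ and $\theta\in(0,1)$ with the following property. Let $(I,r)$ be $\theta$-quiet, and let $s\in I$ split $I$ into two intervals, each with $\ell=\Lambda r$. If $\s_m(u(s))=r/2$, then $\max_I\s_m(u)>r$.
\end{proposition}
\begin{proof}
Put $\alpha=1/(\Lambda_1+3)$ and $\Lambda=\Lambda_\alpha+1$. Take $\theta$ so small that $\theta/\alpha^2$ is allowed in Lemma \ref{plateau} for both parameters $\alpha$ and $1$, with $T=2\Lambda/\alpha$. Suppose that $\s_m(u)\le r$ on $I$.

Since $\Lambda>\Lambda_\alpha$, Lemma \ref{plateau} shows that $\s_m(u)\ge\alpha r$ cannot hold throughout either half of $I$. So $\s_m(u)$ takes the value $\alpha r<r/2$ on each side of $s$. Let $I'\ni s$ be the interval between the two nearest such times. Lemma \ref{plateau}, applied to $(I',\alpha r)$ with parameter $1$, gives $\ell(I')\le\Lambda_1\alpha r$. But $\s_m$ is $1$-Lipschitz, so $\ell(I')\ge(1-2\alpha)r=(\Lambda_1+1)\alpha r$. This is a contradiction.
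\end{proof}

\section{Proof of the Main Theorems}\label{S4}

\subsection{Proof of Theorem \ref{main}}\label{S41}

We may assume $n\le\dim Y$. Assuming (H), we prove (P$_m$) for $0\le m\le n$.

\medskip\noindent\emph{Step 1: the case $m=0$.}
Let $\delta_0=1/9$ and suppose that $\ell(J)>R$. Shrink $J$, keeping $x\in u(J)$, until $\ell(J)=R/2$. This does not increase $N$. Now $\s_1(u)\ge R/2$ on $J$, so by \eqref{norms}
\[
\|\dot u\|=|G(u)^{-1/2}\dot\gamma|\le\sqrt5\,|\dot\gamma|_{u,R}\le4|\dot\gamma|_{x,R}.
\]
Thus $\ell(J)\le4R/9$, a contradiction.

\medskip\noindent\emph{Step 2: from $m-1$ to $m$.}
Take $\Lambda$ and $\theta$ from Proposition \ref{double}. Put $\delta_m=\beta^2$, where $\beta>0$ satisfies
\[
\beta<\frac{\theta^2}{192\Lambda},\qquad2\Big(\frac{24\Lambda}{\theta}\Big)^2\beta^2\le\delta_{m-1}.
\]
Suppose that $J,x,R$ violate (P$_m$). Shrink $J$ as before until $\ell(J)=L:=\theta R/2$. For $x'\in u(J)$ and $\rho\le R$ we then have
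\begin{equation}\label{comp}
\s_{m+1}(x')\ge R/2,\qquad|y|_{x',\rho}\le2(R/\rho)|y|_{x,R}.
\end{equation}
Define a measure on $J$ by
\[
\omega(I)=\beta R\frac{|I|}{|J|}+\frac{|J|}{\beta}\int_I|\ddot\gamma|_{x,R}.
\]
Since $N(J;x,R)\le\beta^2$, we have $\omega(J)\le2\beta R$. By \eqref{comp}, for intervals $I\subset J$, points $x'\in u(J)$ and $r\le R$,
\[
|I|\max_I|\dot\gamma|_{x',R/2}\le4\omega(I),\qquad|I|\int_I|\ddot\gamma|_{x',r}\le\frac{2R|I|}{r}\int_I|\ddot\gamma|_{x,R}\le\frac{\omega(I)^2}{r}.
\]
Using $R/2$ in the definition of quiet pairs, we obtain:
\begin{equation}\label{quiet}
\text{if } r\le L \text{ and } \omega(I)\le\theta r/4,\text{ then }(I,r)\text{ is $\theta$-quiet.}
\end{equation}

Let $c=\theta/(8\Lambda)$. Let $U$ be the union of the interiors of all intervals $I\subset J$ with $\omega(I)>c\,\ell(I)$. Every compact subset of $U$ is covered by finitely many of these interiors, with overlap at most two. So, for the measure $\|\dot u\|\dd s$, the set $U$ has measure at most $2\omega(J)/c<L/3$. Hence some $s_0\notin U$ splits $J$ into two intervals, each with $\ell\ge L/3$.

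Put $r_j=2^{j+1}\s_m(u(s_0))$, which is positive because $u(s_0)$ is regular. We construct times $s_j\in J$ such that $\s_m(u(s_j))=r_j/2$ and the arc of $u$ between $s_0$ and $s_j$ has length at most $\Lambda(r_j-r_0)$. Suppose that $s_j$ is given and that $r_j\le L/(6\Lambda)$. Then $J$ contains an interval $I$ extending an arc length $\Lambda r_j$ on each side of $s_j$. The time $s_0$ is interior to $I$, so $\omega(I)\le c\,\ell(I)=\theta r_j/4$. By \eqref{quiet}, Proposition \ref{double} and continuity, some $s_{j+1}\in I$ has $\s_m(u(s_{j+1}))=r_j$. It satisfies both requirements.

The construction stops at an index with $r_j>L/(6\Lambda)$. The point $x'=u(s_j)$ then has $\s_m(x')\ge\rho:=L/(12\Lambda)$. By \eqref{comp},
\[
N(J;x',\rho)\le2(R/\rho)^2\beta^2\le\delta_{m-1}.
\]
Now (P$_{m-1}$) gives $L=\ell(J)\le\rho<L$. This contradiction proves (P$_m$).

\medskip\noindent\emph{Step 3: proof of (i).}
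Let $R_0=\min\{1,\inf\s_{n+1}\}$ and $D=D(I)$. We may assume $D>0$. By \eqref{norms}, $N(I;x,R)\le D/R^2$. If $D\le\delta_nR_0^2$, then (P$_n$) with $R=\sqrt{D/\delta_n}$ gives $\ell(I)\le\sqrt{D/\delta_n}$. Otherwise cut $I$ into $\lceil D/(\delta_nR_0^2)\rceil$ equal intervals and apply (P$_n$) to each of them with $R=R_0$. This gives $\ell(I)\le2D/(\delta_nR_0)$, and \eqref{est} is proved. For a fixed curve on $[0,1]$ we have $D(I)=O(|I|)$, hence $\ell(I)=O(|I|^{1/2})$. Lemma \ref{cont} completes the proof of (i).

\medskip\noindent\emph{Step 4: proof of (ii).}
Let $R=\min\{1,\inf\s_2\}$. Suppose that (H) fails with $K=\eps=1/j$ for every $j$, at a point $x_1$ and a unit vector $\zeta$ which depend on $j$. For large $j$, $\zeta$ is a least eigenvector of $G(x_1)$. Moreover $r:=\s_1(x_1)\le1/j$, and $r>0$ since otherwise $w=0$ would satisfy \eqref{H}.

Fix $T\ge1$ and use the notation of Lemma \ref{model}, with $m=1$ and $\theta=Tr/R\to0$. Here $\|b\|=1$. Every $w\in\ran\Pi$ with $\|w\|\le r$ satisfies the first two conditions of \eqref{H}. The failure of the third one gives $\|Qb\|\le1/j$.

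Let $u(t)=x_1+rh(t)$ solve the PLE from $x_1$ for $\gamma(t)=F(x_1)+tr^2\zeta$, $0\le t\le T$. Put $e=Q(h-tb)$. As long as $\|h-tb\|\le1/2$, Lemma \ref{model}(c), with $T+1$ in place of $T$, gives a least unit eigenvector $z=\zeta+o(1)$ of $G(u(t))$ with $\phi_z(u)/r=b+e+o(1)$. In particular $\s_1(u)\ge r/3$, so the solution continues. Moreover
\[
\dot h=r\langle\zeta,z\rangle\frac{\phi_z(u)}{\|\phi_z(u)\|^2}+O(r/R)=\frac{b+e}{\|b+e\|^2}+o(1).
\]
Hence $\|\dot h-b\|=\|e\|/\|b+e\|+o(1)\le2\|h-tb\|+o(1)$. By Gr\"onwall's lemma, for large $j$ the solution exists on $[0,T]$ and $h(T)=Tb+o(1)$. Thus $\ell([0,T])\ge(T-o(1))r$, while $D([0,T])=Tr^2$. Letting $j\to\infty$ in \eqref{est} gives $T\le C\sqrt T$, which is false for large $T$. \qed

\subsection{Proof of Corollary \ref{cor}}

Let $\gamma\in W^{2,1}$ start at $F(u^0)$, and put $\gamma_a(s)=\gamma(s)+s(1-s)a$ for $a\in\R^n$. This curve is admissible unless $a$ lies in the image of $S\times(0,1)$ under the locally Lipschitz map $(y,s)\mapsto(y-\gamma(s))/(s(1-s))$. The set $S\times(0,1)$ has zero $n$-dimensional Hausdorff measure, so almost every $\gamma_a$ is admissible. Theorem \ref{main} gives $\gamma(1)\in F(X)$, and $\gamma(1)$ is arbitrary.

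By \eqref{est}, the lifts of the admissible $\gamma_a$ with $|a|\le1$ have uniformly bounded lengths and H\"older constants. If $\dim X<\infty$, let $a\to0$ and apply the Arzel\`a--Ascoli theorem. \qed

\subsection{Proof of Theorem \ref{diag}}

We apply the monotonicity argument of \cite[Section 4.2]{cjt} to the full speed instead of one of its spectral components. Put $p=G(u)^{-1}\dot\gamma$ and $\nu=\|\dot u\|^2=\langle p,\dot\gamma\rangle$. Since $\dot u=\phi_p(u)$,
\begin{equation}\label{ident}
\dot\nu=2\langle p,\ddot\gamma\rangle-\Big\langle\frac{\dd G(u)}{\dd s}p,p\Big\rangle=2\langle p,\ddot\gamma\rangle-2p^*\dd^2F|_u(\dot u,\dot u).
\end{equation}
Let $a>0$ bound $|\dot\gamma|$ and $|\ddot\gamma|$, so that $\nu\le a|p|$. Let $I$ be a compact interval on which $u$ exists and $k(\|u\|)\ge\kappa>0$. Put $\nu_0=\max\{a^2/\eps^2,2a/\kappa\}$.

Where $\nu>\nu_0$, the vector $z=p/|p|$ satisfies $|Gz|/\|\phi_z\|=|\dot\gamma|/\|\dot u\|<\eps$. So \eqref{Hd} and \eqref{ident} give
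\[
|\dot\nu|\ge2|p|(\kappa\nu-a)\ge\kappa\nu^2/a .
\]
Start from such a time and move in the direction in which $\nu$ increases. Then $1/\nu$ decreases at rate at least $\kappa/a$ up to the end of $I$, and it stays positive. Therefore
\[
\nu(s)\le\max\Big\{\nu_0,\frac{a}{\kappa\operatorname{dist}(s,\partial I)}\Big\}\qquad(s\in I).
\]
Integrate $\sqrt\nu$ and use $|I|\le1$ and $\kappa\le k(0)$. This gives
\begin{equation}\label{loc}
\kappa\,\ell(I)^2\le C|I|,
\end{equation}
with $C$ independent of $I$ and $\kappa$.

Suppose that the maximal solution has infinite length. Apply \eqref{loc} to consecutive intervals on which the arc length runs from $2^j$ to $2^{j+1}$. Summing gives $\sum_j4^jk(\|u^0\|+2^{j+1})\le C$, which contradicts $\int^\infty tk(t)\,\dd t=\infty$. So the length is finite and Lemma \ref{cont} applies. Since $u$ is bounded, \eqref{loc} also gives the H\"older bound.

Suppose now that $\int^\infty tk(t)\,\dd t<\infty$. Choose a $C^2$ function $F$ on $\R$ with $F'>0$ and $F'(u)=\int_{|u|}^\infty k$ for $|u|\ge1$. It satisfies \eqref{Hd} with $\eps=\min_{[-1,1]}F'$. It is bounded and $S=\emptyset$, so some admissible segment has no lift. \qed

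\subsection{Proof of Theorem \ref{surj}}

Put $\lambda=\s_1^2$ and $\mu(t)=\min\{\eps,(\int_t^\infty k)^{1/2}\}$. We claim that $\s_1(u)\ge\mu(\|u\|)$ for all $u$. The argument is the usual passage from a slope bound to an error bound, see \cite{ac}.

Suppose that the claim fails at $u$, and put $r=\|u\|$ and $\psi(t)=\int_r^{r+t}k$. There is $T$ with $\psi(T)=\lambda(u)$. The function $g=\lambda+\psi(\|\cdot-u\|)$ is continuous and non-negative. Ekeland's principle \cite{ek} gives $x$ such that
\[
g(x)\le g(u),\qquad g(x')\ge g(x)-\tfrac12k(r+T)\|x'-x\|\quad\text{for all }x' .
\]
In particular $\|x-u\|\le T$ and $\s_1(x)<\eps$. The function $\psi$ is increasing and concave, and $k(r+T)\le k(r+\|x-u\|)\le k(\|x\|)$. Hence
\begin{equation}\label{ek}
\lambda(x')\ge\lambda(x)-\tfrac32k(\|x\|)\|x'-x\| .
\end{equation}
By \eqref{Hs} at $x$, there are unit vectors $w_j$ such that, as $t\downarrow0$,
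\[
\lambda(x+tw_j)\le\langle G(x+tw_j)z_j,z_j\rangle\le\|\phi_{z_j}(x)\|^2-2tk(\|x\|)+o(t).
\]
The remainder is uniform in $j$, because $G$ is differentiable in operator norm. Letting $j\to\infty$ and then $t\to0$ contradicts \eqref{ek}. This proves the claim.

Along the PLE for a segment we now have $\mu(\|u\|)\|\dot u\|\le|\dot\gamma|$. Since $\int_0^\infty\mu=\infty$, the solution is bounded, and then so is $\dot u$. By Lemma \ref{cont}, every segment starting at $F(0)$ has a lift, so $F$ is onto.

If the integral in the theorem is finite, choose $F\in C^2(\R)$ with $F'>0$ and $F'(u)=(2\int_{|u|}^\infty k)^{1/2}$ for $|u|\ge1$. Then $F$ is bounded and satisfies \eqref{Hs} with $\eps=\min_{[-1,1]}F'$. \qed

\section{Application and Conclusion}\label{S5}

Let $F:L^2([0,1],\R^d)\to\R^n$ be the endpoint map of a control system $\dot x=f(x,u)$ with a fixed initial state. Theorem \ref{main} has the following consequence for motion planning.

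\begin{corollary}
Suppose that $F$ is everywhere defined, is $C^2$, and satisfies {\rm(B)} and {\rm(H)}. Let $\gamma$ be an admissible $W^{2,1}$ curve. Then the controls $u(s)$ given by the PLE converge to a control $u(1)$ that steers the system to $\gamma(1)$. Moreover $\|u(s)-u(1)\|_{L^2}=O(\sqrt{1-s})$, whatever the corank of $u(1)$.
\end{corollary}

Condition (H) is restrictive, and we do not claim it for control-affine systems. The next two examples satisfy (B) and (H) with arbitrarily large corank.

\begin{example}
The system $\dot x=uu^{\top}$, $x(0)=0$, on symmetric $d\times d$ matrices has endpoint map $F(u)=\int_0^1uu^\top$. For the Frobenius norm, $\phi_Z(u)=2Zu$ and $Z^*\dd^2F(v,w)=2\langle Zv,w\rangle$. After a rotation, $F(u)=\operatorname{diag}(a_i^2)$ with $a_i\ge0$, and $(G(u)Z)_{ij}=2(a_i^2+a_j^2)Z_{ij}$. So every $Z\in Y_\rho(u)$ has $Z_{ij}=0$ unless $a_i,a_j\le\rho$.

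Put $W_i=u_i$ if $a_i\le\rho$, and $W_i=0$ otherwise. Then $ZW=Zu$, so $Z^*\dd^2F(\phi_Z,W)=\|\phi_Z\|^2$. Also $\|W\|\le\sqrt d\,\rho$ and $|\dd F|_uW|\le2\sqrt d\,\rho^2$. Thus (H) holds with $w=W/(2\sqrt d)$. All coranks $j(j+1)/2$ with $j\le d$ occur.
\end{example}

\begin{example}
Let $B_1,\dots,B_n$ be bounded self-adjoint operators with $\|\sum z_iB_iu\|\ge c|z|\|u\|$ for some $c>0$, for instance anticommuting involutions. Let
\[
F(u)=\tfrac12\big(\langle B_iu,u\rangle\big)_{i\le n}+g(u),
\]
where $\dd g|_0=0$ and $\dd^2g$ is uniformly continuous with norm at most $c/6$. For unit $z$ we have $\|\phi_z(u)\|\ge5c\|u\|/6$ and $\|\dd\phi_z|_u(u)-\phi_z(u)\|\le c\|u\|/3$. Hence $z^*\dd^2F|_u(\phi_z,u)\ge\|\phi_z\|^2/2$. If $z\in Y_\rho(u)$, then $\|u\|=O(\rho)$ and $|\dd F|_uu|=O(\rho^2)$. So (H) holds with $w$ a fixed multiple of $u$.

The origin is the only singular point, and it has corank $n$. For $n\ge2$, Corollary \ref{cor} shows that $F$ is onto. For $n=1$ this class contains $u_1^2-u_2^2$, which violates \eqref{old1}.
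\end{example}

\begin{remark}
Theorem \ref{main}(i) is sharp in three respects.
\begin{enumerate}
\item The H\"older exponent is optimal, as $F(u)=u^2$ and $\gamma(s)=1-s$ show.
\item The class $W^{2,1}$ cannot be replaced by any $C^{1,\alpha}$ with $\alpha<1$ (compare \cite{gg}). For the same $F$ and $p>1$, the curve $\gamma(1-t)=t^{2p}(2+\sin t^{-p})^2$ is $C^{1,(p-1)/(p+1)}$, and $\sqrt\gamma$ has infinite variation.
\item The condition $|\dd F|_uw|\le\rho^2$ cannot be dropped from (H). The map $F(a,\vartheta)=e^{i\vartheta}\sin a$ has singular values $|\sin a|$ and $|\cos a|$. It satisfies (B), and the rest of (H) with $K=\eps=1/2$ and $w=\rho\,\partial_a$. The smooth admissible curve $\gamma(s)=\exp\frac{i-1}{1-s}$ has no continuous lift on $[0,1]$.
\end{enumerate}
\end{remark}

To conclude, under (A$_n$), (B) and (H) the continuation method reaches critical values of any finite corank at the same rate as at a fold. We leave three questions open.
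\begin{enumerate}
\item Is the uniform continuity of $\dd^2F$ needed in Theorem \ref{main}(i)?
\item Which condition is equivalent to \eqref{est} when (A$_1$) fails?
\item Is there an analogue of (H) of order $j$ that gives rectifiable $1/j$-H\"older lifts of $C^j$ curves, as for roots of polynomials?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{ac} D. Az\'e, J.-N. Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces, \emph{ESAIM Control Optim. Calc. Var.} 10 (2004), 409--425.
\bibitem{be} C. Bessaga, Every infinite-dimensional Hilbert space is diffeomorphic with its unit sphere, \emph{Bull. Acad. Polon. Sci.} 14 (1966), 27--31.
\bibitem{bo} A. Borisevich, Tracking through decoupling singularities: a singularity-robust homotopy-continuation extension of feedback linearization, arXiv:2607.10436.
\bibitem{ch} Y. Chitour, A continuation method for motion-planning problems, \emph{ESAIM Control Optim. Calc. Var.} 12 (2006), 139--168.
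\bibitem{cjt} Y. Chitour, Z. Ji, E. Tr\'elat, Hadamard-L\'evy theorems for maps taking values in a finite dimensional space, arXiv:2510.11206.
\bibitem{ek} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.
\bibitem{gg} M. Ghisi, M. Gobbino, Higher order Glaeser inequalities and optimal regularity of roots of real functions, \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 12 (2013), 1001--1021.
\bibitem{gl} G. Glaeser, Racine carr\'ee d'une fonction diff\'erentiable, \emph{Ann. Inst. Fourier} 13 (1963), 203--210.
\bibitem{ha} J. Hadamard, Sur les transformations ponctuelles, \emph{Bull. Soc. Math. France} 34 (1906), 71--84.
\bibitem{le} P. L\'evy, Sur les fonctions de lignes implicites, \emph{Bull. Soc. Math. France} 48 (1920), 13--27.
\bibitem{pr1} A. Parusi\'nski, A. Rainer, Optimal Sobolev regularity of roots of polynomials, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 51 (2018), 1343--1387.
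\bibitem{pr2} A. Parusi\'nski, A. Rainer, Sobolev lifting over invariants, \emph{SIGMA} 17 (2021), 037.
\bibitem{pl} R. Plastock, Homeomorphisms between Banach spaces, \emph{Trans. Amer. Math. Soc.} 200 (1974), 169--183.
\bibitem{su} H. J. Sussmann, A continuation method for nonholonomic path-finding problems, \emph{Proc. 32nd IEEE Conference on Decision and Control} (1993), 2718--2723.
\end{thebibliography}

\end{document}
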